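# On the Difficulty of Breaking Substitution Ciphers Quickly: Algorithms and Low-Degree Bounds for Random Zipf Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much ciphertext is needed to break a substitution cipher efficiently. The language is a random Markov source on $N$ letters. Its letter weights follow Zipf's law with exponent $\alpha\in[0,1)$, and its words of lengths $m,\dots,\ell$, where $2\le m\le\ell$ are fixed, carry independent uniform weights bounded away from zero. For $\alpha>0$, put
$$\gamma^*=\frac{(3m-1)(1-\alpha)}{2+(m-1)(1-\alpha)} .$$
If $\gamma>\max\{1,\gamma^*\}$, then with high probability the key can be recovered from $N^\gamma$ symbols in polynomial time. If $1<\gamma<\gamma^*$, we recover it in time $\exp(N^{\kappa+\epsilon})$ for an explicit $\kappa>0$. In that range we also prove that estimators of degree $N^{\kappa-\epsilon}$ in the weights fail, however they process the ciphertext. These last two bounds hold for $\alpha=0$ as well, with $\gamma^*=m$. In the low-degree model of computation, a language with digram weights therefore has threshold exponent $\max\{1,5(1-\alpha)/(3-\alpha)\}$, and longer words do not lower it.

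## 1 Introduction

### 1.1 Cryptographic Background

A substitution cipher relabels the $N$ letters of an alphabet by a secret permutation. Shannon's analysis of redundancy [13] suggests that about $N\ln N$ symbols determine this permutation. It does not say how to find it. In practice one scores candidate keys by digram frequencies and searches for a high score, for instance with the Metropolis algorithm described by Diaconis [3] and tested by Chen and Rosenthal [2].

Wertheimer [15] introduced random alphabets to explain the performance of such attacks. He asked how much text they need, and which $m$-grams work best. For independent uniform letter weights, he showed that exact decoding by letter counts needs order $N^5$ symbols. For a random digram matrix, he considered the Gibbs measure built from the limiting digram frequencies, and showed that it gives the true key non-vanishing mass at text length of order $N\ln N$.

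The first result concerns a fast attack that needs a very long text. The second concerns a short text, but comes with no bound on the search time. This paper determines the tradeoff between the two resources for a family of random alphabets, with the lower bounds proved for low-degree estimators.

### 1.2 A Brief Summary of Main Results

We give the $j$-th letter a weight $q_j\propto j^{-\alpha}$, with $0\le\alpha<1$, and give independent random weights to the words of lengths $m$ to $\ell$. The text has length $n=N^\gamma$. We consider three questions.

1. How much text does a fast attack need?
2. How much computation does a shorter text require?
3. Can longer words do better than digrams?

The answers come from comparing two effects. If $\alpha>0$, letter counts identify the $K$ most common letters once $nq_K\gg K^2$. If those $K$ letters are known, the next ones can be recognized by the words they complete once $nq_K(Kq_K)^{m-1}\gg1$. When some $K$ satisfies both conditions, the whole key follows in polynomial time. Otherwise one can guess enough letters to meet the second condition. Section 2 makes this precise.

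Our main work, in Sections 3 and 4, shows that low-degree estimators cannot improve on either exponent. The following table gives the resulting threshold for $\gamma$.

Table 1: The exponent $\max\{1,\gamma^*\}$

| Shortest weighted word | $\alpha\downarrow0$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=3/4$ |
|---|---|---|---|---|
| $m=2$ | $5/3$ | $15/11$ | $1$ | $1$ |
| $m=3$ | $2$ | $12/7$ | $4/3$ | $1$ |
| $m=4$ | $11/5$ | $33/17$ | $11/7$ | $1$ |

An attacker with unlimited time succeeds for every $\gamma>1$. Thus a gap between the two thresholds exists exactly when $\alpha<1-1/m$. The threshold is nondecreasing in $m$ and does not depend on $\ell$. This answers question 3 in our model: when the language has digram weights and $\alpha>0$, letter and digram counts already attain the best exponent.

### 1.3 Random Zipf Alphabets

Fix integers $2\le m\le\ell$, a number $\alpha\in[0,1)$, and an interval $[\theta_0,\theta_1]$ with $0<\theta_0<\theta_1$. Write $\beta=1-\alpha$ and $q_j=j^{-\alpha}/\sum_{i\le N}i^{-\alpha}$. Then
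$$jq_j\asymp q_1+\dots+q_j\asymp (j/N)^\beta. \tag{1}$$

Every word $u$ over $\{1,\dots,N\}$ with $m\le|u|\le\ell$ receives an independent weight $\xi_u$, uniform on $[\theta_0,\theta_1]$. The plaintext $s_1\cdots s_n$ is generated by
$$\mathbb P(s_t=j\mid \xi,s_1,\dots,s_{t-1})\ \propto\ q_j\prod_{r=m}^{\min\{t,\ell\}}\xi_{s_{t-r+1}\cdots s_{t-1}j}. \tag{2}$$
For $\alpha=0$ and $m=\ell=2$ this is the digram alphabet of [15], except that our weights are bounded away from zero.

We use *letter* for the plaintext alphabet and *symbol* for the cipher alphabet. The key $\sigma$ is an independent, uniformly random bijection from symbols to letters. The attacker knows the parameters, all the weights $\xi$, and the ciphertext $\sigma^{-1}(s_1)\cdots\sigma^{-1}(s_n)$.

Throughout, $n=\lfloor N^\gamma\rfloor$ with $\gamma>1$ fixed, and $N\to\infty$. Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-N^c)$ for large $N$. Running times count arithmetic operations.

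### 1.4 Low-Degree Estimators

Let $\Pi_{aj}=\mathbf 1\{\sigma(a)=j\}$. An *estimator* is a matrix $f=(f_{aj})$ of functions of the ciphertext and the weights. Its *error* is $\mathbb E\sum_{a,j}(f_{aj}-\Pi_{aj})^2$. The zero estimator has error $N$.

**Definition 1.1.** An estimator has *degree at most $D$* if each entry is a finite sum of bounded measurable functions, each depending on the ciphertext and on at most $D$ of the weights.

This class contains every polynomial of degree $D$ in the weights and the word counts. It also permits arbitrary computation on the ciphertext alone. Low-degree functions are a standard model of efficient inference [7, 12], in which degree $N^\kappa$ stands for time $\exp(N^{\kappa+o(1)})$. That correspondence is a conjecture and we do not use it. Our lower bound is an unconditional statement about Definition 1.1. It is not a lower bound for all algorithms.

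Define
$$\gamma^*=\begin{cases}\dfrac{(3m-1)\beta}{2+(m-1)\beta},&\alpha>0,\\[2mm] m,&\alpha=0.\end{cases}$$
Note that $\gamma^*>1$ exactly when $m\beta>1$. For $1<\gamma<\gamma^*$ put
$$\kappa=\frac{m\beta-\gamma}{m\beta-1}.$$

**Theorem 1.2.** *Consider the model of Section 1.3, and fix $\epsilon>0$.*

*(a) Suppose $\alpha>0$ and $\gamma>\max\{1,\gamma^*\}$. A polynomial-time algorithm, which uses only the letter and $m$-gram counts of the ciphertext, recovers $\sigma$ with probability tending to $1$. There is also an estimator of degree $(\ln N)^{O(1)}$ with error $o(1)$.*

*(b) Suppose $1<\gamma<\gamma^*$. An algorithm running in time $\exp(N^{\kappa+\epsilon})$ recovers $\sigma$ with probability tending to $1$.*

*(c) Suppose $1<\gamma<\gamma^*$. Every estimator of degree at most $N^{\kappa-\epsilon}$ has error at least $(1-o(1))N$.*

It will be convenient to write
$$\psi(\nu)=\gamma-\nu-m\beta(1-\nu),\qquad \kappa_0=\frac{(m-1)\beta}{2+(m-1)\beta}.$$
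For $K\asymp N^\nu$, (1) gives
$$nq_K(Kq_K)^{m-1}\asymp N^{\psi(\nu)},\qquad nq_K/K^2\asymp N^{\gamma-\beta-(2+\alpha)\nu}. \tag{3}$$
We have $\psi(1)=\gamma-1$, and $\psi(\kappa)=0$ when $\kappa$ is defined. If $\alpha>0$, both exponents in (3) equal $\gamma-\gamma^*$ at $\nu=\kappa_0$.

In parts (b) and (c) it follows that $\psi$ is increasing, that $0<\kappa<1$, and that $\kappa>\kappa_0$ if $\alpha>0$. So for $0<\alpha<1-1/m$ the transition is discontinuous. Degree $N^{\kappa_0}$ fails just below $\gamma^*$, while polylogarithmic degree succeeds just above it. For the flat digram alphabet, the theorem gives $\kappa=2-\gamma$ for all $1<\gamma<2$.

### 1.5 Relation to Graph Matching

The closest earlier results concern the alignment of two correlated random graphs. Ding, Du and Li [4] proved low-degree hardness of detecting the correlation, and Li [9] obtained hardness of recovery assuming the low-degree conjecture. Even, Giraud and Verzelen [6] developed cumulant bounds for estimating hidden permutations. Even and Ganassali [5] applied such bounds to Gaussian graphs, for degrees up to about the $-1/7$ power of the correlation.

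Our lower bound uses the dual certificate principle of Sohn and Wein [14], which extends [12]. They found a similar jump in degree for the planted submatrix problem, where the hidden labels are independent. Here the labels form a permutation and the data form a single Markov trajectory. We handle the permutation by repeated averaging over transpositions. We handle the trajectory by an exact sampler, which is a Bernoulli factory in the sense of [8].

The ideas behind the algorithms are familiar. Growing a matching from vertices of high degree is used for power-law graphs in [1, 16], and enumerating a set of seeds is used in [10].

## 2 Decoding from the Most Common Letters

The main results of this section are parts (a) and (b) of Theorem 1.2. We name the symbols so that $\sigma$ is the identity. The algorithms make no use of these names.

### 2.1 Word Frequencies

A *context* is a word $x$ of length $\ell-1$. For any word $x$, let $q_x$ be the product of the $q_i$ over its letters. Put $\zeta_u=\xi_u/\mathbb E\xi_u-1$. Let $Z(x,j)$ be the product of $1+\zeta_u$ over the suffixes $u$ of $xj$ of lengths $m,\dots,\ell$. The transition probabilities are
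$$P(x,j)=\frac{q_jZ(x,j)}{S(x)}\asymp q_j,\qquad S(x)=\sum_jq_jZ(x,j).$$
Let $\pi$ be the stationary law on contexts and let $b(x)=\pi(x)/S(x)$. Then $b(x)\asymp q_x$, and the word $xj$ has stationary probability $q_jb(x)Z(x,j)$.

We use the following consequence of the Bernstein inequality for Markov chains [11, Section 3]. Suppose a stationary chain has bounded mixing time and $\varphi$ is a bounded function of variance at most $v$. Then a sum of $n$ consecutive values of $\varphi$ deviates from its mean by more than $s$ with probability at most $2\exp(-cs^2/(nv+s))$.

In the chain of $\ell$-grams, the initial probability of $u$ and every $\ell$-step transition probability to $u$ are of order $q_u$. So this chain has bounded mixing time, and its initial law has bounded density with respect to the stationary law. Hence, given the weights, if $\varphi$ is bounded and its support has stationary mass $O(v)$, then for each fixed $\eta>0$, w.o.p.
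$$|\text{average of }\varphi\text{ over the text}-\text{stationary mean of }\varphi|\le N^\eta\big(\sqrt{v/n}+1/n\big). \tag{4}$$
We write $\hat p(u)$ for the fraction of the $\ell$-grams of the text that end in $u$.

The next lemma removes the dependence of $b$ on the weights attached to one or two letters.

**Lemma 2.1.** *Let $B$ be a set of at most two letters, of total weight $q(B)$. Define $b^B$ like $b$, after setting $\zeta_u=0$ for all words ending in $B$. Then $b^B(x)\asymp q_x$. If $x$ contains no letter of $B$, then*
$$|b(x)-b^B(x)|\le Cq(B)q_x .$$

*Proof.* Each $S(x)$ changes by $O(q(B))$, and so does each row of $P$ in total variation. Both chains contract total variation by a constant factor in $\ell-1$ steps. Their stationary laws are therefore $O(q(B))$ apart.

For both chains, the $(\ell-1)$-step transition probabilities into $x$ are of order $q_x$. If $x$ avoids $B$, their ratio is $1+O(q(B))$, since only the denominators change. Applying these transitions to the two stationary laws proves the claim. ■

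**Lemma 2.2.** *Let $\alpha>0$, $\gamma>\gamma^*$ and $K=\lceil N^{\kappa_0}\rceil$. Then w.o.p. the $K$ most frequent symbols are $1,\dots,K$, in this order.*

*Proof.* Put $\bar b=\sum_xb(x)\asymp1$ and $B=\{a\}$. The contexts containing $a$ have total weight $O(q_a)$. By Lemma 2.1, the stationary frequency of $a$ is therefore
$$q_a\Big(\bar b+\sum_xb^B(x)(Z(x,a)-1)+O(q_a)\Big).$$

Write $Z-1$ as a telescoping sum over the lengths $r=m,\dots,\ell$. Condition on all weights except those of the words $ya$ of length $r$. The $r$-th term is then a linear form in the independent centered variables $\zeta_{ya}$, with coefficients $O(q_y)$. The squares of the coefficients sum to $O(q_1^{r-1})=O(N^{-(m-1)\beta})$. Hoeffding's inequality and (4) show that w.o.p., for all $a$,
$$|\hat p(a)-\bar bq_a|\le Cq_a\big(q_a+N^{\eta-(m-1)\beta/2}\big)+N^\eta\big(\sqrt{q_a/n}+1/n\big).$$

For $a\le K$ and small $\eta$, the right side is $o(q_a/a)$, uniformly in $a$. Indeed $aq_a\le C(K/N)^\beta\to0$, we have $\kappa_0<(m-1)\beta/2$, and $nq_K\ge cK^2N^{\gamma-\gamma^*}$ by (3). The right side also decreases in $a$. Since $q_a-q_{a+1}\asymp q_a/a$, the lemma follows. ■

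### 2.2 Extending a Partial Key

**Proposition 2.3.** *Suppose $0<\nu<1$ and $\psi(\nu)>0$. Given the symbols for the letters $1,\dots,\lceil N^\nu\rceil$, a polynomial-time algorithm recovers $\sigma$ w.o.p.*

*Proof.* Put $\delta=\frac14\min\{\nu,\beta,\psi(\nu),\gamma-1\}$. Since $\psi$ is affine, $\psi\ge4\delta$ on $[\nu,1]$.

Suppose the first $K\ge N^\nu$ letters have been decoded, and let $K'=\min\{N,\lceil KN^\delta\rceil\}$. Let $I$ be the set of words of length $m-1$ with all letters in $(K/2,K]$, and let $\mu=\sum_{y\in I}q_y\asymp(Kq_K)^{m-1}$. For an undecoded symbol $a$ and a letter $K<j\le K'$, compute the score
$$H(a,j)=\frac1{\mu q_j}\sum_{y\in I}\hat p(ya)\,\zeta_{yj}. \tag{5}$$
We claim that there are constants $c_1,C_1>0$ such that, w.o.p. and uniformly in $a$ and $j$,
$$c_1\le H(j,j)\le C_1,\qquad H(a,j)=o(1)\quad\text{for }a\ne j. \tag{6}$$

Apply Lemma 2.1 with $B=\{a,j\}$. No word of $I$ meets $B$. So the contexts that end in a word of $I$ and meet $B$ have total weight $O(\mu q(B))$. The stationary mean of the sum in (5) is thus
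$$q_a\sum_{y\in I}X_y+O(q_a\mu N^{-\beta}),\qquad X_y=\zeta_{yj}\sum_{x\text{ ending in }y}b^B(x)Z(x,a).$$

Condition on the weights of words that do not end in $B$. The $X_y$ are then independent, because $X_y$ involves only words ending in $ya$ or $yj$. They are bounded by $C\mu/|I|$. The mean of $X_y$ is zero if $a\ne j$. If $a=j$, it is $\operatorname{Var}(\zeta)\sum_{x\text{ ending in }y}b^B(x)\asymp q_y$. By Hoeffding's inequality, $\sum_yX_y$ is w.o.p. within $\mu N^{\eta}K^{-1/2}\le\mu N^{\eta-2\delta}$ of its mean.

By (3), $n\mu q_K\ge cN^{4\delta}$. So (4), with $v=\mu q_K$, bounds the sampling error of the sum in (5) by $C\mu q_KN^{\eta-2\delta}$. Since $q_a\le q_K\le2N^\delta q_j$, taking $\eta<\delta$ proves (6).

Assign to each $j$ the symbol with the highest score, replace $K$ by $K'$, and repeat. The number of rounds is bounded. The events (6) are defined using the true key and a deterministic sequence of values $K$. A union bound therefore covers all rounds, although they use the same text. ■

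*Proof of Theorem 1.2(a).* The algorithm combines Lemma 2.2 with Proposition 2.3 for $\nu=\kappa_0$.

To obtain the estimator, start with $j\le\lceil N^{\kappa_0}\rceil$ and let $f_{aj}$ indicate that $a$ is the $j$-th most frequent symbol, breaking ties arbitrarily. These entries have degree zero. In each later round, replace (5) by
$$\tilde H(a,j)=\frac{1-\sum_{i\le K}f_{ai}}{\mu q_j}\sum_{y\in I}\zeta_{yj}\sum_{y'}\hat p(y'a)\prod_{i=1}^{m-1}f_{y'_iy_i},$$
where $y'$ runs over all cipher words of length $m-1$. Suppose the earlier entries are within $N^{-A}$ of $\Pi$, for a large constant $A$. Then $\tilde H$ is within $o(1)$ of $H$ for undecoded $a$, and is $o(1)$ for decoded $a$.

Choose a fixed polynomial that maps $[-c_1/4,c_1/4]$ into $[0,1/4]$ and $[c_1/2,2C_1]$ into $[3/4,1]$. Follow it by $x\mapsto\sum_{i>d/2}\binom dix^i(1-x)^{d-i}$, with $d=\lceil C\ln N\rceil$. Let $f_{aj}$ be the value of this composition at $\tilde H(a,j)$. On the event (6), it is again within $N^{-A}$ of $\Pi_{aj}$.

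After boundedly many rounds the degree is $(\ln N)^{O(1)}$, and $|f_{aj}|\le\exp((\ln N)^{O(1)})$ always. The exceptional event has probability at most $\exp(-N^c)$, so the error is $o(1)$. ■

### 2.3 The Best Scoring Permutation

Below the threshold we will try every possible start for Proposition 2.3. We then need to recognize the true key among the results.

**Lemma 2.4.** *If $\gamma>1$, then with probability tending to $1$ the true key is the unique maximizer of the likelihood.*

*Proof.* Let $\tau$ move exactly $k\ge2$ letters. It moves at least $kN^{\ell-1}$ words of length $\ell$. By taking alternate elements of its cycles on words, we find a set $\mathcal U$ of at least $kN^{\ell-1}/3$ words with $\mathcal U\cap\tau\mathcal U=\emptyset$.

Condition on all weights outside $\mathcal U$. For $xj\in\mathcal U$, the ratio
$$\frac{q_jZ(x,j)}{q_{\tau j}Z(\tau x,\tau j)}$$
is a fixed multiple of $\xi_{xj}$. It lies outside $[1-c,1+c]$ with probability at least $1/2$, independently over $\mathcal U$. So this happens for at least a quarter of $\mathcal U$, except with probability $\exp(-ckN^{\ell-1})$. There are at most $N^k$ choices of $\tau$, so with probability tending to $1$ it happens for every $\tau$.

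By Hoeffding's inequality, w.o.p. $S(x)=1+o(1)$ for all $x$. Also $P(x,j)\ge c/N$. Writing $A(x)=\sum_j\sqrt{P(x,j)P(\tau x,\tau j)}$, we obtain
$$\sum_x(1-A(x))=\frac12\sum_{x,j}\Big(\sqrt{P(x,j)}-\sqrt{P(\tau x,\tau j)}\Big)^2\ge ckN^{\ell-2}.$$

Fix weights with this property, and let $\mathcal L_\tau$ be the likelihood of $\tau$. The probability that $\mathcal L_\tau\ge\mathcal L_{id}$ is at most the sum of $\sqrt{\mathcal L_\tau\mathcal L_{id}}$ over all texts. Cut the text into blocks of length $\ell$. In a block after the first, let $\lambda_1,\lambda_2$ be the conditional laws of its first $\ell-1$ symbols under the identity and under $\tau$. Since $\lambda_1(x)\ge cN^{1-\ell}$, the block contributes a factor
$$\sum_x\sqrt{\lambda_1(x)\lambda_2(x)}\,A(x)\le1-\frac12\sum_x\lambda_1(x)\big(1-A(x)^2\big)\le1-\frac{ck}N.$$
The total failure probability is at most $\sum_{k\ge2}N^ke^{-ckn/N}=o(1)$. ■

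*Proof of Theorem 1.2(b).* We may assume that $\nu=\kappa+\epsilon/2<1$. Then $\psi(\nu)>0$. Run the algorithm of Proposition 2.3 from each of the at most $N^{\lceil N^\nu\rceil}$ possible starts. Among the permutations obtained, output one of highest likelihood. The true key is on the list w.o.p., and Lemma 2.4 shows that it is selected. ■

## 3 Replacing the Ciphertext by Independent Readings

We now turn to the lower bound. The likelihood of the text does not factor over the weights, because of the normalization in (2). We will give the attacker richer data, whose likelihood does factor and from which the text can be produced. The main result of this section is Proposition 3.4.

From now on $1<\gamma<\gamma^*$ and $D=\lceil N^{\kappa-\epsilon}\rceil$. Decreasing $\epsilon$ only strengthens Theorem 1.2(c). So we assume $\kappa-\epsilon>0$, and $\kappa-\epsilon>\kappa_0$ if $\alpha>0$. Put
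$$\rho=(q_1+\dots+q_D)+(2\ell+3)Dq_D,\qquad \lambda=nq_D\rho^{m-1}+\rho,\qquad G=(\ln N)^4.$$
By (1) and (3),
$$\rho\le\lambda\le N^{-c},\qquad\text{and}\qquad nq_D\le N^{-c}D^2\ \text{ if }\alpha>0. \tag{7}$$

### 3.1 An Exact Sampler

Call the letters $1,\dots,D$, and the symbols that encode them, *known*. Divide the letters into *groups*. Each known letter is its own group, and the others are grouped by the ranges $(2^iD,2^{i+1}D]$. A symbol $a$ inherits the group of $\sigma(a)$.

Let $\bar q$ be obtained by averaging $q$ over each group. We also regard $\bar q$ as a distribution on symbols, which depends on $\sigma$ only through their groups. Every symbol has $\bar q_a\le\rho$, and unknown symbols have $\bar q_a\le q_D$. The ratio $w_j=q_j/\bar q_j$ lies in $[1/2,2]$. It equals $1$ if $j$ is known or $\alpha=0$.

Fix $\Theta\ge2$ with $[\theta_0,\theta_1]\subset[1/\Theta,\Theta]$, and an integer $g\ge2(2\Theta)^{2\ell}$. A *reading* of a number $x\in[1/\Theta,\Theta]$ is a random variable with mean $x$ and values in $\{1/(2\Theta),2\Theta\}$. Both values have probability at least $c$. Given $\sigma$ and $\xi$, we generate the following data.

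- At each time $t\le n$ there are $g+1$ *main slots* and $g\lceil\ln^2N\rceil$ *spare slots*. Each slot holds an independent symbol with law $\bar q$.
- A *window* is a sequence of slots at $r$ consecutive times, where $m\le r\le\ell$, in which all slots except possibly the last are main. A window that spells the cipher word $e$ carries an independent reading of $\xi_{\sigma(e)}$.
- If $\alpha>0$, each unknown symbol $a$ has a list of $2n_*$ independent readings of $w_{\sigma(a)}$, where $n_*=\lceil nq_D\ln^3N\rceil$.

For large $N$ there are at most $nG$ windows, and each slot lies in at most $G$ of them. Each slot is the *last* slot of only $O(1)$ windows. This last fact will matter in Section 4, and it is the reason that the sampler must take its output from a bounded number of slots.

**Lemma 3.1.** *There is a procedure that uses only the slots, the window readings, the first $n_*$ entries of each list, and independent random numbers. It aborts with probability $o(1)$. Given $(\sigma,\xi)$, it can be coupled with the ciphertext so that it outputs the ciphertext whenever it does not abort.*

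*Proof.* First allow unlimited spare slots and unlimited fresh list entries. Suppose the symbols before time $t$ have been taken from main slots.

A *trial* at a slot of time $t$, holding the symbol $a$, works as follows. For each $r$ with $m\le r\le\min\{t,\ell\}$, take the reading of the window formed by the last $r-1$ output slots and this slot. Multiply these readings. If $a$ has a list, multiply also by its next unused entry. Divide the product by $(2\Theta)^\ell$, which gives a number in $[2/g,1]$. Subtract $1/g$, and accept with the resulting probability.

Given the past, the key and the weights, trials at different slots are independent. A trial proposes $a$ and accepts it with probability $\bar q_a(W_a-1/g)$, where $\bar q_aW_a$ is proportional to the probability (2) of the letter $\sigma(a)$. Let $p\ge1/g$ be the total probability of acceptance, and let $y=1-p$.

A *round* consists of $g$ trials at fresh spare slots. If its first acceptance is at trial $i$, the round *passes* with probability $i/g$. If there is no acceptance, it fails. The probability of passing is
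$$R=\frac1g\sum_{i=0}^{g-1}(y^i-y^g),\qquad\text{so that}\qquad 1+R=\Big(p+\frac1g\Big)\sum_{i=0}^{g-1}y^i.$$

Run rounds until one fails. The number of passes is even with probability $1/(1+R)$. In that case, run trials at the first $g$ main slots and output the first accepted symbol. If none is accepted, or the number of passes was odd, output the symbol in the last main slot.

The probability of outputting $a$ through an acceptance is $\bar q_a(W_a-1/g)/(p+1/g)$. The last main slot is used with the remaining probability $(1/g)/(p+1/g)$. In total, $a$ has probability $\bar q_aW_a/(p+1/g)$, as (2) requires.

With the actual data, abort if the spare slots or the first half of a list run out. We have $R\le1-p(1-1/g)\le1-1/(2g)$, so the first event has probability at most $ne^{-c\ln^2N}$. An unknown symbol occupies $O(nq_D\ln^2N)$ slots on average, and $nq_D\ge cN^{\gamma-1}$. A Chernoff bound shows that the second event also has probability $o(1)$. ■

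### 3.2 What Letter Frequencies Reveal

We next show that the lists do no more than sort the symbols into a small number of classes.

The *color* of a symbol consists of its group and, if it has a list, the number of high readings in the whole list. The color of a letter $j$ is that of $\sigma^{-1}(j)$. Let $\mathcal E$ be the event that in every list the number of high readings is divisible by $M=\lfloor\sqrt{n_*}/\ln N\rfloor$. If $\alpha=0$, this event is certain.

**Lemma 3.2.** *Conditioning on $\mathcal E$ changes the joint law of all variables other than the second halves of the lists by a density that is uniformly $1+o(1)$. On $\mathcal E$, the unknown symbols have at most $D$ colors.*

*Proof.* Let $p$ be bounded away from $0$ and $1$, and let $\omega\ne1$ be an $M$-th root of unity. Then $|1-p+p\omega|\le e^{-c/M^2}$. By Fourier inversion, a $\mathrm{Binomial}(n_*,p)$ variable lies in any given residue class modulo $M$ with probability $M^{-1}(1+O(N^{-2}))$.

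Apply this to the second half of each list. The probability of $\mathcal E$ given all other variables is then a fixed number times $1+O(1/N)$. This proves the first claim.

The unknown symbols form $O(\ln N)$ groups. If $\alpha>0$, each group splits into at most $2n_*/M+1=N^{o(1)}\sqrt{nq_D}$ colors. The second claim follows from (7). ■

### 3.3 Regular Arrangements of Slots

Let $\Gamma$ be the set of cipher words that are spelled by some window and contain an unknown symbol. We call its elements *edges*. Put
$$\Delta_b=G\,(nq_D\rho^{b-1}+1).$$
We say that the slots are *regular* if the following two conditions hold.

- **(R1)** Each edge is spelled by at most $C$ windows.
- **(R2)** Prescribe symbols at $b\ge1$ positions of a word of length $r$, at least one of them unknown. Then at most $\Delta_b$ windows of length $r$ agree with the prescription.

**Lemma 3.3.** *If the constant in (R1) is large enough, the slots are regular with probability tending to $1$.*

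*Proof.* The windows of length $r$ split into $O(\ln^2N)$ families, each consisting of at most $n$ disjoint windows. Within a family, the number that agree with a prescription is binomial with mean at most $nq_D\rho^{b-1}$. A Chernoff bound shows that it is at most $C(nq_D\rho^{b-1}+\ln N)$, except with probability $N^{-2\ell}$. A union bound gives (R2).

For (R1), fix a word containing an unknown symbol. It is spelled by some window ending at time $t$ with probability at most $Gq_D\rho^{m-1}$. These events are independent within each residue class of $t$ modulo $\ell$. So $s$ of them occur in a given class with probability at most $(G\lambda)^s$. For a large constant $s$, (7) allows a union bound over all words. Thus each edge is spelled at only boundedly many times.

The probability that some symbol occupies $s$ slots at a single time is at most $nG^s\rho^{s-1}=o(1)$. Since each slot ends $O(1)$ windows, (R1) follows. ■

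Let $\mathcal W$ be the set of weighted words that contain an unknown letter. For $e\in\Gamma$, let $Y_e$ be the vector of readings of the windows that spell $e$. Let $\mathcal F$ be the $\sigma$-field generated by:

- the colors of all symbols and letters, and the lists;
- the contents of the slots, and the sampler's random numbers;
- the weights outside $\mathcal W$, and their readings.

**Proposition 3.4.** *Condition on $\mathcal E$. Given the colors, the slots hold independent symbols with law $\bar q$. Given $\mathcal F$:*

1. *the key is uniform among the color-preserving bijections;*
2. *the weights $(\xi_u)_{u\in\mathcal W}$ are independent of it and have their original law;*
3. *given the key and these weights, the $Y_e$ consist of independent readings of $\xi_{\sigma(e)}$;*
4. *the output of the sampler is a function of $Y=(Y_e)_{e\in\Gamma}$.*

*Proof.* The probability of the list of $a$ depends only on $w_{\sigma(a)}$ and on its number of high readings. That number is recorded in the color of $\sigma(a)$. Hence the product of these probabilities is the same for all color-preserving keys. The other data in $\mathcal F$ depend on the key only through the groups, which the colors determine. None of these data depend on the weights in $\mathcal W$, and $\mathcal E$ is determined by the colors. The remaining assertions follow from the construction. ■

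## 4 The Lower Bound

In this section we work under the conditional law of Proposition 3.4. We write $\mathbb E_\sigma$ for the average over color-preserving keys, and $L(a)$ for the number of symbols with the same color as $a$. Fix a symbol $o$ and a letter $j$.

We will construct a random variable of small norm that has the same correlation as $\Pi_{oj}$ with every function of degree $D$. The idea is to exchange $o$ with a random symbol of its color. This spreads $\Pi_{oj}$ over $L(o)$ symbols, but it changes the likelihood along the edges that meet the exchanged pair. We expand that change, exchange each new symbol that appears in the expansion, and continue.

### 4.1 Certificates

Let $\mathbb Q$ be the law under which the weights and the vectors $Y_e$ are all independent, with their actual marginals. Let $1+z_{e,u}$ be the probability of $Y_e$ as a vector of readings of $\xi_u$, divided by its marginal probability. Given $\sigma$, the density of the data with respect to $\mathbb Q$ is $\prod_{e\in\Gamma}(1+z_{e,\sigma e})$.

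Under $\mathbb Q$, the function $z_{e,u}$ integrates to zero in either of its arguments $Y_e$ and $\xi_u$. If the slots are regular, (R1) gives $c\le1+z_{e,u}\le C$.

Consider the commutative algebra with generators $X_{e,u}$, for $e\in\Gamma$ and $u\in\mathcal W$, and relations
$$X_{e,u}X_{e',u'}=0\qquad\text{whenever }e=e'\text{ or }u=u'.$$
It has a basis of monomials $X^\phi=\prod_{e\in T}X_{e,\phi(e)}$. Here $\phi$ runs over the bijections from a set $T\subset\Gamma$ to a set $S\subset\mathcal W$. Let $\operatorname{ev}$ be the linear map sending $X^\phi$ to $z^\phi=\prod_{e\in T}z_{e,\phi(e)}$. Put
$$\Lambda_\sigma=\prod_{e\in\Gamma}(1+X_{e,\sigma e}),$$
so that $\operatorname{ev}\Lambda_\sigma$ is the density above. We write $\equiv$ for equality modulo monomials of degree greater than $D$.

**Lemma 4.1.** *Suppose the slots are regular. Suppose also that the elements $U_\sigma=\sum_\phi U_\sigma(\phi)X^\phi$ satisfy*
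$$\mathbb E_\sigma[U_\sigma\Lambda_\sigma]\equiv\mathbb E_\sigma[\Pi_{oj}\Lambda_\sigma]. \tag{8}$$
*Then every function $f(Y,\xi)$ of degree at most $D$ in the weights satisfies*
$$\mathbb E[(f-\Pi_{oj})^2\mid\mathcal F]\ \ge\ \mathbb E_\sigma\Pi_{oj}-\mathbb E_\sigma\sum_{T,S}C^{|T|}\Big(\sum_{\phi:T\to S}|U_\sigma(\phi)|\Big)^2. \tag{9}$$

*Proof.* All expectations in this proof are conditional on $\mathcal F$. Put $V=\operatorname{ev}(U_\sigma\Lambda_\sigma)/\operatorname{ev}\Lambda_\sigma$.

A monomial $z^\phi$ of degree greater than $D$ is orthogonal to $f$ under $\mathbb Q$, because each summand of $f$ omits one of its weights. So (8) gives $\mathbb E[fV]=\mathbb E[f\Pi_{oj}]$. Therefore
$$\mathbb E(f-\Pi_{oj})^2=\mathbb E(f-V)^2+\mathbb E\Pi_{oj}-\mathbb EV^2\ge\mathbb E\Pi_{oj}-\mathbb EV^2.$$

To bound $\mathbb EV^2$, fix $\sigma$. The *site* $u\in\mathcal W$ consists of $\xi_u$, together with $Y_{\sigma^{-1}u}$ if $\sigma^{-1}u\in\Gamma$. Different sites are independent. For $\phi:T\to S$ put $\Omega=S\cup\sigma T$. The relations of the algebra give
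$$V=\sum_\phi U_\sigma(\phi)V_\phi,\qquad V_\phi=\frac{z^\phi}{\prod_{e\in\Gamma:\ \sigma e\in\Omega}(1+z_{e,\sigma e})}.$$

The function $V_\phi$ is bounded by $C^{|T|}$ and depends only on the sites in $\Omega$. It has mean zero in each of these sites. Indeed, the density of a site $u$ cancels its factor in the denominator, if it has one. The numerator then integrates to zero, in $\xi_u$ if $u\in S$, and in $Y_{\sigma^{-1}u}$ if $u\in\sigma T$.

It follows that terms with different sets $\Omega$ are orthogonal. A given $\Omega$ arises from at most $3^{|\Omega|}$ pairs $(T,S)$, and $|\Omega|\le2|T|$ for each of them. The Cauchy–Schwarz inequality now gives (9). ■

### 4.2 Averaging over Transpositions

We keep an ordered list $J_1,J_2,\dots$ of disjoint *cells*. Each cell consists of one or two symbols of the same color. Let $\tau_i$ be the transposition of $J_i$, or the identity if $|J_i|=1$.

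A symbol $a$ that is not yet in a cell is *inserted* as follows. Choose a *partner* $a'$ uniformly among the symbols of its color that are not yet in a cell, allowing $a'=a$. Then append the cell $\{a,a'\}$ to the list.

**Definition 4.2.** A *history* begins by inserting $o$. It then performs one step for each cell, in order, until no cell is left. In step $i$ it chooses a sequence of $d_i\ge0$ distinct edges that meet $J_i$, each with a sign $+$ or $-$. We require $d_i=0$ if $|J_i|=1$. After each edge is chosen, its symbols are read from left to right, and any symbol not yet in a cell is inserted.

Suppose a history $h$ has $k=\sum_id_i$ edges and $s$ cells. Then $s\le1+\ell k$. Let $p(h)$ be the product of the probabilities of its choices of partners, and put
$$\omega(h)=\frac{p(h)}{\prod_id_i!}.$$
The *image* of an edge $e$ chosen in step $i$ is
$$\hat e=\begin{cases}\tau_i\tau_{i+1}\cdots\tau_s\,e&\text{if its sign is }+,\\ \tau_{i+1}\cdots\tau_s\,e&\text{if its sign is }-.\end{cases}$$
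Let $\operatorname{sgn}(h)$ be the product of the signs, and let $o'$ be the partner of $o$. Define
$$U_\sigma=\sum_{h:\ k\le D}\operatorname{sgn}(h)\,\omega(h)\,\mathbf 1\{\sigma(o')=j\}\prod_{e\text{ in }h}X_{e,\sigma\hat e}. \tag{10}$$

**Lemma 4.3.** *The elements (10) satisfy (8).*

*Proof.* The relations give $(1+X_{e,u'}-X_{e,u})(1+X_{e,u})=1+X_{e,u'}$. The substitution $\sigma\mapsto\sigma\tau_i$ preserves the law of the key. Hence, for any function $F$ with values in the algebra,
$$\mathbb E_\sigma[F(\sigma)\Lambda_\sigma]=\mathbb E_\sigma\Big[F(\sigma\tau_i)\prod_{e\text{ meets }J_i}\big(1+X_{e,\sigma\tau_ie}-X_{e,\sigma e}\big)\,\Lambda_\sigma\Big]. \tag{11}$$
If $|J_i|=1$, the product equals $1$. Otherwise it expands as a sum over signed sequences of distinct edges meeting $J_i$, where a sequence of length $d$ has weight $1/d!$.

Start from $F(\sigma)=\Pi_{oj}$, average over the insertion of $o$, and apply (11) with $i=1$. In each term of the expansion, average over the insertions of the new symbols. This changes nothing, since their probabilities sum to $1$. Then apply (11) to each resulting term with its own next cell, and continue. Discard a term as soon as it has more than $D$ edges.

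This process ends, because each remaining term has at most $1+\ell D$ cells. The $\tau_i$ commute, since the cells are disjoint. A factor created in step $i$ undergoes the later substitutions $\tau_{i+1},\dots,\tau_s$, and so becomes $\pm X_{e,\sigma\hat e}$. The indicator becomes $\mathbf 1\{\sigma(o')=j\}$. The result is (10). ■

A history with a repeated edge or a repeated image contributes zero to (10). We exclude such histories from now on. Then $e\mapsto\hat e$ is a bijection from the set $T$ of edges of $h$ to the set $\hat T$ of their images. We call $(o',T,\hat T)$ the *outcome* of $h$.

For fixed $\sigma$, outcomes correspond one-to-one to triples $(j,T,S)=(\sigma o',T,\sigma\hat T)$. Summing (9) over $j$, we find that for regular slots and any functions $f_{oj}$ of degree at most $D$,
$$\sum_j\mathbb E[(f_{oj}-\Pi_{oj})^2\mid\mathcal F]\ge1-\Psi_o, \tag{12}$$
where
$$\Psi_o=\sum_{(o',T,\hat T):\ |T|\le D}C^{|T|}\Big(\sum_{h\text{ with outcome }(o',T,\hat T)}\omega(h)\Big)^2 .$$

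### 4.3 Counting Histories

The main result of this subsection is the following bound.

**Proposition 4.4.** *Given $\mathcal E$ and the colors, the expectation of $\Psi_o\mathbf 1\{\text{the slots are regular}\}$ is at most $C/L(o)$.*

The proof relies on three lemmas. We first classify the edges of a history by how their windows overlap.

Fix one window spelling each edge. When an edge is chosen, a slot is *exposed* if it lies in the window of an earlier edge of the history. The symbol in an exposed slot is already in a cell. An edge chosen in step $i$ is:

- *near*, if its window has an exposed slot holding a symbol of $J_i$;
- *far*, otherwise.

An edge is *idle* if all slots of its window are exposed. Idle edges are near. We write $r$ for the length of an edge and $b$ for the number of exposed slots in its window. Let $v_i$ be the number of edges of the whole history that meet $J_i$. Since the cells are disjoint, $\sum_iv_i\le\ell k$.

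The *type* of a history records $s$ and all the numbers $d_i$ and $v_i$. For each edge in order, it also records the sign, the length, the exposed positions, and whether the edge is near or far. There are at most $C^{k+1}$ types with $k$ edges. Finally, put
$$\chi(h)=\prod_{a\text{ inserted}}\frac1{L(a)},$$
which has one factor for each cell.

**Lemma 4.5.** *A history with $k$ edges has $p(h)\le C^{k+1}\chi(h)$, and at least $ck$ of its edges are not idle.*

*Proof.* Suppose $t$ symbols are inserted in a color of size $L$. The numbers of available partners are positive, start at $L$, and fall by one or two each time. If $t\le L/4$, they are all at least $L/2$. Otherwise their product is at least $t!\ge(L/4e)^t$. Since there are at most $1+\ell k$ insertions, the first claim follows.

The $k$ windows are distinct, and each slot ends $O(1)$ windows. So together they contain at least $ck$ slots. Each edge exposes at most $\ell$ new slots, and an idle edge exposes none. This proves the second claim. ■

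**Lemma 4.6.** *Suppose the slots are regular. The number of histories with a given type and outcome is at most a product with one factor for each edge. For an edge of step $i$, the factor is*
$$v_i^2\ \text{ if it is far},\qquad 2^\ell v_i\Delta_b\ \text{ if it is near and not idle},\qquad v_i\ \text{ if it is idle}.$$

*Proof.* Suppose a symbol $a$ is inserted while the edge $e$ of step $i$ is read. Its cell has index greater than $i$. So $\hat e$ has the partner $a'$ in the position where $e$ has $a$. A history of given type and outcome is therefore determined by its sequence of edges and the images of its non-idle edges. We count these choices in order. The cell $J_i$ is already determined when step $i$ begins.

Every $\tau_i$ preserves every cell. So $e$ and $\hat e$ have symbols from the same cell at each position. In particular, exactly $v_i$ words of $T$ meet $J_i$, and exactly $v_i$ words of $\hat T$ do. This leaves at most $v_i$ choices for an edge, and at most $v_i$ for its image.

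For a near edge we bound the image differently. The cells at its $b$ exposed positions are determined once the edge is chosen. The number of words of length $r$ in $\hat T$ with these cells at these positions equals the corresponding number in $T$. One of the cells is $J_i$, whose symbols are unknown because $|J_i|=2$. By (R2), that number is at most $2^\ell\Delta_b$. ■

**Lemma 4.7.** *Fix a type with $k\le D$ edges. Given the colors, the expectation of $\sum_hp(h)\chi(h)$, over histories of this type, is at most $1/L(o)$ times a product with one factor for each edge. For an edge of step $i$, the factor is*
$$CG\lambda\ \text{ if it is far},\qquad CGv_i\rho^{\,r-b}\ \text{ if it is near}.$$

*Proof.* Enlarge the sum by allowing any window that spells each edge. The expectation becomes a sum over the sequence of windows, the symbols in their slots, and the partners. Each slot contributes the probability $\bar q_a$ of its symbol when it is first exposed. We bound the total contribution of the next edge, uniformly over the earlier choices. The lemma then follows by summing from the last edge back to the first. The initial insertion contributes $1/L(o)$.

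Consider one newly exposed slot. If its symbol $a$ is already in a cell, it contributes $\bar q_a$. Otherwise, after summing over partners, it contributes $\bar q_a/L(a)$. The known symbols contribute at most $q_1+\dots+q_D$. At most $2(1+\ell D)$ unknown symbols are in cells, and each contributes at most $q_D$. The other unknown symbols contribute at most $q_D$ per color, and they have at most $D$ colors. So the slot contributes at most $\rho$ in all. If its symbol is required to lie in $J_i$, it contributes at most $2q_D$.

The window of a near edge contains one of the at most $\ell v_i$ exposed slots that hold a symbol of $J_i$. There are at most $\ell v_iG$ such windows, and each contributes at most $\rho^{r-b}$.

For a far edge, some newly exposed slot must hold a symbol of $J_i$. If $b=0$, there are at most $nG$ windows, and the total is at most $CnGq_D\rho^{r-1}\le CG\lambda$. If $b\ge1$, the window contains one of at most $\ell D$ exposed slots. The total is then at most $CDGq_D\le CG\lambda$. ■

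*Proof of Proposition 4.4.* Apply the Cauchy–Schwarz inequality to the inner sum in $\Psi_o$, first over types and then over the histories of one type. By Lemma 4.5,
$$\omega(h)^2\le C^{k+1}\,\frac{p(h)\chi(h)}{\prod_i(d_i!)^2}.$$
For regular slots this gives
$$\Psi_o\le\sum_{k=0}^DC^{k+1}\sum_{\text{types with }k\text{ edges}}\frac{\mathcal M}{\prod_i(d_i!)^2}\sum_{h\text{ of that type}}p(h)\chi(h),$$
where $\mathcal M$ is the bound of Lemma 4.6. That bound depends only on the type, so we may take expectations using Lemma 4.7.

For a near edge that is not idle, we have $b<r$, and hence
$$\Delta_b\,\rho^{r-b}\le G\,(nq_D\rho^{r-1}+\rho)\le G\lambda.$$
So the factors from the two lemmas multiply to at most $CG^2v_i^2\lambda$ for each non-idle edge of step $i$. For an idle edge they multiply to at most $CGv_i^2$. The powers of $v_i$ are absorbed by the factorials:
$$\prod_i\Big(\frac{v_i^{d_i}}{d_i!}\Big)^2\le\prod_ie^{2v_i}\le e^{2\ell k}.$$
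There are at most $C^{k+1}$ types, and at least $ck$ edges are not idle. The expectation is therefore at most
$$\frac C{L(o)}\sum_{k\ge0}\big(CG^2\lambda^c\big)^k .$$
By (7), $G^2\lambda^c\to0$, which proves the proposition. ■

### 4.4 The Error of a Low-Degree Estimator

*Proof of Theorem 1.2(c).* Let $f$ have degree at most $D$. Let $f'$ be $f$ applied to the output of the sampler, with $f'=0$ if the sampler aborts. By Lemma 3.1, the error of $f'$ exceeds that of $f$ by at most $o(N)$. By Lemma 3.2, conditioning on $\mathcal E$ changes the error of $f'$ by a factor $1+o(1)$. By Lemmas 3.2 and 3.3, the slots are regular with probability $1-o(1)$ under this conditioning.

Given $\mathcal F$, each entry of $f'$ is a function of $(Y,\xi)$ of degree at most $D$ in the weights. Sum (12) over the symbols $o$ and apply Proposition 4.4. The error of $f'$, conditioned on $\mathcal E$, is at least
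$$(1-o(1))N-C\,\mathbb E\Big[\sum_o\frac1{L(o)}\ \Big|\ \mathcal E\Big].$$
The last sum is the number of colors. This is at most $2D=o(N)$, and the theorem follows. ■

## 5 Conclusion

For random alphabets with Zipf exponent $0<\alpha<1$ and weights bounded away from zero, we have found the exponent of the text length above which a substitution cipher can be broken in polynomial time and below which low-degree estimators fail. For texts between this threshold and linear length, the exponent of the degree lower bound matches that of a search over the most common letters. The same match holds for $\alpha=0$ and $1<\gamma<m$. For a language with digram weights, the range of low-degree hardness ends at $N^2$ when the letter weights are equal. It ends below $N^{5/3}$ for every positive Zipf exponent, and it disappears at $\alpha=1/2$.

Several questions remain. We have determined exponents only, and the behavior at $\gamma=\gamma^*$ is open. Our sampler and our bound on the certificate both use the positive lower bound on the weights, so weights uniform on $[0,1]$ would need a further argument. Finally, our results do not describe the Metropolis algorithm itself. It would be interesting to know whether some version of it reaches the exponent $\max\{1,\gamma^*\}$ for every $0<\alpha<1$.
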